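# On the complexity of multidimensional item response theory – monotonicity as the dividing line

Claude

*Autonomous unpublished manuscript*

**Abstract:** The item response models in which abilities can be estimated in polynomial time are determined. Unless NP = RP, they are exactly those whose response probability is monotonic along every line of the ability space. For monotonic items in dimension $D$ we give a polynomial time estimator that reaches any fixed accuracy from $O(D\log^2 D)$ items, whatever the links and the discriminations are. For every other item shape, no polynomial test length suffices. Likelihood maximization and polytomous items are classified as well.

**AMS 2020 subject classifications:** Primary 62P15; secondary 68Q17, 68Q32.

**Keywords and phrases:** ability estimation, monotonicity, computational complexity.

## 1. Introduction

Multidimensional item response theory (MIRT) offers many ways for one item to depend on several abilities, yet few of them are used for scoring. Antal [1] singled out the items whose response probability is monotonic along every line, and showed that each depends on a single linear composite of the abilities. He suggested that the failure of this property obstructs likelihood maximization in the other models, and proposed this as a direction for research.

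Behind the suggestion lies a basic question: for which items can ability be recovered by a feasible computation? The shape of the likelihood does not answer it. Monotonic items with guessing can have several modes ([28]), and an estimator need not use the likelihood at all.

We show that monotonicity is the exact answer. Every test made of monotonic items can be scored in polynomial time once its length is slightly more than proportional to the dimension. No log-concavity, no bound on the discriminations and no condition on the design is needed. For every non-monotonic item shape, on the other hand, there are tests that contain enough information but from which it is NP-hard to extract, even though the model is exactly true.

Section 2 describes the estimation problem and the available methods. Section 3 treats monotonic items and then the others, which together give the main theorem (Theorem 3). Subsections on maximum likelihood, dimension-wise independence and polytomous items follow.

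## 2. Ability Estimation

A test consists of $I$ calibrated items, that is, known functions $p_i:\Theta\to[0,1]$ on $\Theta=[0,1]^D$. Any parallelepiped is this cube in suitable coordinates. A student of ability $\theta^*\in\Theta$ gives independent responses $x_i\in\{0,1\}$ with means $p_i^*=p_i(\theta^*)$. We measure the error of an estimate $\hat\theta\in\Theta$ by

$$d(\hat\theta,\theta^*)=\frac1I\sum_{i=1}^I|p_i(\hat\theta)-p_i(\theta^*)|. \tag{1}$$

This distance does not depend on coordinates, and it counts only differences that the test can detect.

For items $p_i(\theta)=F_i(a_i\cdot\theta)$ with nondecreasing links $F_i$, three groups of efficient methods are known.

If $F_i$ and $1-F_i$ are log-concave, the log-likelihood is concave ([23]; see [24] for existence and uniqueness of its maximum).

For Lipschitz links one may use a convex surrogate loss ([3]) or related iterations ([19; 20]). Their guarantees depend on the Lipschitz constant multiplied by bounds on $a_i$ and $\theta$. This product can be arbitrarily large at a fixed $D$.

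A step link gives the problem of learning a halfspace under random label noise. Polynomial time algorithms were found in [4; 7] and extended to more general noise in [6; 9]. The sample size in [9] is independent of the bit length of the data. Without a margin assumption, the sample sizes of the polynomial time methods known to us are of degree higher than one in $D$.

## 3. The Complexity of Multidimensional Item Response Theory

### 3.1. Basic Models

A *shape* is a Lipschitz function $f:\mathbb R^k\to(0,1)$ that can be evaluated at a rational point to $m$ bits in time polynomial in $m$ and the length of the point. A *test of shape $f$* has items

$$p_i(\theta)=f(A_i\theta+b_i),\qquad A_i\in\mathbb Q^{k\times D},\quad b_i\in\mathbb Q^k. \tag{2}$$

Allowing all $A_i$ and $b_i$ expresses that no coordinate system is preferred.

With $\sigma(t)=1/(1+e^{-t})$, the shape $\sigma(t)$ gives the Scalar Product model of [1], and $c+(1-c)\sigma(t)$ adds guessing. The shape $\sigma(t_1)\sigma(t_2)$ is conjunctive, and $\sigma(t)\sigma(-t)$ describes an ideal point item.

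**Definition 1** *A shape is* monotonic *if its restriction to every line is monotonic.*

The next lemma is the main theorem of [1]. We include a proof that needs only continuity.

**Lemma 1** *A monotonic shape has the form $f(y)=F(a\cdot y)$ with $F$ nondecreasing.*

*Proof:* The sets $\{f<c\}$ and $\{f\ge c\}$ are convex and complementary. When both are non-empty, the first is therefore an open halfspace. These halfspaces are nested, so they have a common outer normal $a$. ∎

### 3.2. Definition of Tractability

An *estimator* is a randomized algorithm that receives a test and the responses and returns a point of $\Theta$. Its running time is measured against the bit length of this input.

**Definition 2** *A shape $f$ is* tractable *if for every $\varepsilon>0$ there are a polynomial time estimator and a polynomial $I_0$ with the following property. For every $D$, every test of shape $f$ with $I\ge I_0(D)$ items and every $\theta^*\in\Theta$, we have $d(\hat\theta,\theta^*)\le\varepsilon$ with probability at least $2/3$.*

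Call a test *$R$-bounded* if $A_i\theta+b_i\in[-R,R]^k$ for all $i$ and all $\theta\in\Theta$. Such tests present no statistical difficulty, whatever the shape. Their items are uniformly Lipschitz in the maximum norm, so a grid of $e^{O(D)}$ points approximates every ability. By Hoeffding's inequality, least squares over this grid has error at most $\varepsilon$ from $O(D)$ items, with constants depending on $f,R,\varepsilon$. The search, however, takes exponential time.

### 3.3. Monotonic Items

In this section $p_i(\theta)=F_i(a_i\cdot\theta)$, where $a_i\in\mathbb Q^D$ and the $F_i$ are arbitrary continuous nondecreasing links, possibly all different. Outside the interval $a_i\cdot\Theta$ we continue $F_i$ with slope one, so that it takes every real value.

Fix $\delta$ such that $1/\delta\ge41$ is an integer. The estimator knows the links only through a *table* of rational numbers $t_{ij}$ with

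$$|F_i(t_{ij})-j\delta|\le\delta/2,\qquad j=-25,\dots,1/\delta+25. \tag{3}$$

Fix a failure probability $\alpha\in(0,1/2)$. Put $D_1=D+1$ and $L=\lceil\log(100I^3/\alpha)\rceil$, and assume that

$$I\ge\frac{128D_1L^2}{\delta^5},\qquad\text{so that}\qquad \kappa:=\frac{8D_1}{\delta I}\le\frac{\delta^4}{16L^2}. \tag{4}$$

The estimator keeps a guess $u\in[0,1]^I$ for $p^*$. In each round it tries, without looking at the responses, to find an ability that reproduces $u$. The attempt yields a few weighted regressions. If the residuals $x-u$ show a trend in one of them, the guess is corrected. If they show none, we shall prove that the attempt has produced an accurate ability.

Repeated auditing of a guess is the method of [14; 16]. Cutting planes were used to obtain a single linear predictor in [6; 7].

#### 3.3.1. Probes

Fix $u$, and let $j_i$ be an integer nearest to $u_i/\delta$. For $\nu\in\{0,22,-22\}$ let $\ell_{i\nu}(\theta)$ be the increasing affine function of $a_i\cdot\theta$ that equals $-1$ at $t_{i,j_i+\nu-3}$ and $1$ at $t_{i,j_i+\nu+3}$. This normalization removes the scale of the item. The following lemma is our only use of monotonicity.

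**Lemma 2** *Let $\theta\in\Theta$, $\ell=\ell_{i\nu}(\theta)$ and $\rho=p_i(\theta)-u_i-\nu\delta$. Then $\ell\le1$ implies $\rho\le4\delta$, and $\ell\ge-1$ implies $\rho\ge-4\delta$. Moreover,*

$$\rho\ell-2\delta|\ell|\ge|\rho|-10\delta. \tag{5}$$

*Proof:* At the two table points, $F_i-u_i-\nu\delta$ lies in $[-4\delta,-2\delta]$ and $[2\delta,4\delta]$, respectively. This gives the implications. If $|\ell|\ge1$, then $\rho$ has the sign of $\ell$ and $|\rho|\ge2\delta$. The left side of (5) is then $(|\rho|-2\delta)|\ell|\ge|\rho|-2\delta$. If $|\ell|<1$, then $|\rho|\le4\delta$, and the left side is at least $-6\delta\ge|\rho|-10\delta$. ∎

A *probe* is a pair $(\nu,S)$, where $S$ is a set of more than $\delta I$ items. Write $\ell_{i\nu}(\theta)=v_i\cdot(\theta,1)$ with $v_i\in\mathbb Q^{D_1}$. Given weights $w_i\in[0,1]$ vanishing outside $S$, let $Z$ be the $I\times D_1$ matrix with rows $w_iv_i$, and put

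$$W=\sum_iw_i,\qquad P=Z(\mathrm{Id}+Z^TZ)^{-1}Z^T.$$

Thus $P$ is the hat matrix of a ridge regression. We choose the weights so that no item has high leverage, by a variant of the reweighting in [8].

**Lemma 3** *For every probe one can compute weights in deterministic polynomial time such that:*

*(a) $w_i=1$ for all but at most $\delta I/2$ items of $S$. In particular, $W\ge\delta I/2$.*

*(b) Every row $q$ of $P$ is supported in $S$ and satisfies $\|q\|_2^2\le\kappa$ and $\|q\|_\infty\le\kappa$.*

*(c) For $\theta\in\Theta$, the vector $z=(w_i\ell_{i\nu}(\theta))_i$ satisfies*

$$\|z-Pz\|_2\le\sqrt{D_1},\qquad \|z\|_2\le\sqrt\kappa\,\|z\|_1+\sqrt{D_1}.$$

*Proof:* Start with $w_i=1$ on $S$. While some $P_{ii}>\kappa$, halve $w_i$ for the first such $i$. With $M=\mathrm{Id}+Z^TZ$ we have

$$P_{ii}=w_i^2v_i^TM^{-1}v_i\le w_i^2\|v_i\|_2^2,$$

so the process stops after polynomially many steps. The matrix $M$ only decreases. Hence $P_{ii}>\kappa/4$ right after the last halving of $w_i$, and this remains true afterwards. Since $\operatorname{tr}P\le D_1$, at most $4D_1/\kappa=\delta I/2$ weights are ever halved. This proves (a).

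From $0\preceq P\preceq\mathrm{Id}$ we get $(P^2)_{ii}\le P_{ii}\le\kappa$ and $|P_{ij}|\le(P_{ii}P_{jj})^{1/2}\le\kappa$. This proves (b).

Finally, $z=Z(\theta,1)$ and $\mathrm{Id}-P=(\mathrm{Id}+ZZ^T)^{-1}$. Therefore

$$\|z-Pz\|_2^2\le z^T(\mathrm{Id}-P)z\le\|(\theta,1)\|_2^2\le D_1.$$

Together with $z^TPz\le\kappa\|z\|_1^2$, this proves (c). ∎

From now on every probe carries these weights. To a probe $(\pm22,S)$ we attach the affine function

$$h(\theta)=\pm\frac1W\sum_iw_i\ell_{i,\pm22}(\theta).$$

For a set $J$ of items, put $S_\pm(\theta)=\{i\in J:\ \pm\ell_{i,\pm22}(\theta)>1\}$.

**Lemma 4** *Given $u$ and $J$, one can find in deterministic polynomial time either*

*(i) a point $\hat\theta\in\Theta$ with $|S_+(\hat\theta)|\le\delta I$ and $|S_-(\hat\theta)|\le\delta I$, or*

*(ii) at most $D_1$ probes $(\pm22,S)$ with $S\subset J$ whose inequalities $h\le1/2$ have no common solution in $\Theta$.*

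*Proof:* We use the ellipsoid method in the following form ([12], Chapter 3). Suppose that each queried point is either accepted or excluded by a halfspace. Then, in polynomial time, either a point is accepted, or the part of $\Theta$ in all the returned halfspaces has volume below a prescribed positive rational number.

Choose $r\in(0,1/2)$ of polynomial bit length such that each $\ell_{i\nu}$ changes by at most $1/2$ over a distance $r$ in the maximum norm. Prescribe the volume $r^D$. A query outside $\Theta$ is excluded by a facet, and a query satisfying (i) is accepted.

For any other query $\theta$, one of the pairs $(\pm22,S_\pm(\theta))$ is a probe. Its function satisfies $h(\theta)>1$, being an average of numbers greater than one. If $h$ is constant, this probe alone gives (ii). Otherwise we return the halfspace $\{h\le1\}$.

Suppose that no query is accepted. If a point of $\Theta$ satisfied all the inequalities $h\le1/2$, a subcube of side $r$ would satisfy all the inequalities $h\le1$. This contradicts the volume bound, so the former system is infeasible in $\Theta$. Using linear programming, delete inequalities as long as it stays infeasible. By Helly's theorem at most $D+1$ remain. ∎

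#### 3.3.2. The Estimator

Put $T=9D_1/\delta^3$ and $\lambda=2L/\delta$. Start with $u=(1/2,\dots,1/2)$ and $J=\{1,\dots,I\}$. For $t=1,\dots,T$ do the following.

1. Apply Lemma 4. In case (i), call the point $\hat\theta_t$ and let $(0,J)$ be the only probe of the round. In case (ii), the probes of the round are those returned. Let $Q_t$ consist of the rows of the matrices $P$ of these probes, and their negatives.
2. Draw $q_t\in Q_t$ with probability proportional to $\exp(\lambda\, q\cdot(x-u))$.
3. Replace $u$ by $u+\frac{\delta}{2\kappa}q_t$, and truncate its coordinates to $[0,1]$.
4. Remove from $J$ every item with $\sum_{s\le t}q_{si}^2\ge2\kappa^2/\delta^3$.

Round $t$ is *quiet* if $q\cdot(x-u)\le\delta$ for all $q\in Q_t$, where $u$ is the guess at the start of the round. After all $T$ rounds, return the point $\hat\theta_t$ of the first quiet round. If there is no such point, return $0$.

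Since $\sum_t\|q_t\|_2^2\le T\kappa$, at most $T\delta^3/(2\kappa)\le\delta I$ items are ever removed. In particular, $(0,J)$ is always a probe. Removed items have zero coordinates in all later $q_t$. Hence every possible run satisfies

$$\sum_{t=1}^Tq_{ti}^2\le\frac{2\kappa^2}{\delta^3}+\kappa^2\le\frac{3\kappa^2}{\delta^3}\qquad\text{for all }i. \tag{6}$$

Note also that $T$, $D_1$, $L$ and $1/\delta$ are all at most $I$, and that $|Q_t|\le2I^2$.

**Lemma 5** *With probability at least $1-2I^3e^{-L}$ there is a quiet round.*

*Proof:* In any round, the probability that $q_t\cdot(x-u)$ falls more than $\delta/2$ below its maximum over $Q_t$ is at most $|Q_t|e^{-L}$. Suppose that this never happens and that no round is quiet. Then $q_t\cdot(x-u)\ge\delta/2$ in every round. Truncation cannot increase the distance to $x$, so each round decreases $\|x-u\|_2^2$ by at least

$$2\cdot\frac{\delta}{2\kappa}\cdot\frac\delta2-\Big(\frac{\delta}{2\kappa}\Big)^2\kappa=\frac{\delta^2}{4\kappa}.$$

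The total decrease is at least $9I/32$, which exceeds the initial value $I/4$. ∎

#### 3.3.3. Reusing the Responses

The probes depend on the responses, so they might be correlated with the noise $x-p^*$. Using fresh items in each round would require a test length of order $D^2$. The randomization in Step 2 lets us use the same items throughout.

Step 2 is the exponential mechanism of [22], and the use of such mechanisms to protect repeated analyses comes from [10]. Charging an observation only for the rounds that involve it goes back to [13], and retiring it when its budget is spent appears in [11].

Let $\omega=(q_1,\dots,q_T)$ be the *transcript*. It determines all guesses and probes, and the set of possible transcripts does not depend on $x$. Write $x^{(i)}$ for $x$ with its $i$th response reversed.

**Lemma 6** *Fix $x$ and $i$, and draw $\omega$ using the responses $x$. With probability at least $1-6e^{-L}$,*

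$$\Big|\log\frac{\Pr(\omega\mid x^{(i)})}{\Pr(\omega\mid x)}\Big|\le\delta. \tag{7}$$

*Proof:* Put $X_t=(1-2x_i)\lambda q_{ti}$, and let $\mathrm E_t$ denote expectation given $q_1,\dots,q_{t-1}$. The logarithm in (7) equals

$$\sum_t\big(X_t-\log \mathrm E_te^{X_t}\big).$$

By (4) and (6), every transcript satisfies $\sum_tX_t^2\le V:=(\delta/(4L))^2$. In particular $|X_t|\le1$, so

$$0\le\log \mathrm E_te^{X_t}-\mathrm E_tX_t\le \mathrm E_tX_t^2.$$

It suffices to bound $|\sum_t(X_t-\mathrm E_tX_t)|$ and $\sum_t\mathrm E_tX_t^2$ by $\delta/2$ each.

Let $s=\pm1/(2\sqrt V)$, so that $|sX_t|\le1/2$. The inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$ gives

$$\mathrm E_t\exp(sX_t-s^2X_t^2-s\mathrm E_tX_t)\le1.$$

Iterating over $t$ and using $s^2\sum_tX_t^2\le1/4$, we obtain $\mathrm E\exp(s\sum_t(X_t-\mathrm E_tX_t))\le e^{1/4}$. So the first quantity exceeds $2L\sqrt V=\delta/2$ with probability at most $2e^{1/4-L}$.

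Similarly, $e^{-y}\le1-y/2$ on $[0,1]$ gives

$$\mathrm E_t\exp\Big(\frac{\mathrm E_tX_t^2}{2V}-\frac{X_t^2}{V}\Big)\le1.$$

Hence $\mathrm E\exp(\sum_t\mathrm E_tX_t^2/(2V))\le e$. So the second quantity exceeds $2LV\le\delta/2$ with probability at most $e^{1-L}$. Finally, $2e^{1/4}+e<6$. ∎

The next proof conditions on the transcript, as in [18]. Its bound scales with $z$, which matters because $z$ may be concentrated on a small part of the test.

**Lemma 7** *With probability at least $1-26I^2e^{-L}$, the following holds for every probe of every round. The vector $z=(w_i\ell_{i\nu}(\theta^*))_i$ satisfies*

$$|z\cdot(x-p^*)|\le\frac\delta2\|z\|_1+\sqrt L\,\|z\|_2. \tag{8}$$

*Proof:* Consider the joint law of $x$ and $\omega$. Let $B_i$ be the event that (7) fails, so that $\Pr(B_i)\le6e^{-L}$. Put

$$\pi_i^+=\mathrm E\big(x_i\mid\omega,(x_j)_{j\ne i}\big),\qquad \pi_i=\mathrm E(x_i\mid\omega,x_1,\dots,x_{i-1}).$$

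The responses are independent. By Bayes' rule, outside $B_i$ the logits of $\pi_i^+$ and $p_i^*$ differ by at most $\delta$, and hence $|\pi_i^+-p_i^*|\le\delta/4$. (If $p_i^*\in\{0,1\}$, then $\pi_i^+=p_i^*$.) Taking conditional expectations,

$$|\pi_i-p_i^*|\le\delta/4+\Pr(B_i\mid\omega,x_1,\dots,x_{i-1}).$$

By Markov's inequality, $\|\pi-p^*\|_\infty\le\delta/2$ except with probability $24Ie^{-L}/\delta\le24I^2e^{-L}$.

Given $\omega$, each of the at most $I^2$ vectors $z$ is fixed. The terms $z_i(x_i-\pi_i)$ are then martingale differences with conditional ranges of length at most $|z_i|$. By the Azuma–Hoeffding inequality, $|z\cdot(x-\pi)|>\sqrt L\,\|z\|_2$ has probability at most $2e^{-2L}$. A union bound finishes the proof. ∎

#### 3.3.4. Accuracy

We can now combine the lemmas.

**Theorem 1** *For every test of monotonic items satisfying (4) and every $\theta^*\in\Theta$, the estimator returns $\hat\theta\in\Theta$ with $d(\hat\theta,\theta^*)\le41\delta$ with probability at least $1-\alpha$. It runs in time polynomial in the bit length of the vectors $a_i$ and the table. In particular, error $\varepsilon\in(0,1)$ is reached whenever*

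$$I\ge C\,D\,\varepsilon^{-5}\log^2\frac{D}{\varepsilon\alpha},$$

*where $C$ is an absolute constant.*

*Proof:* The events of Lemmas 5 and 7 hold together except with probability $28I^3e^{-L}<\alpha/2$. Assume that they hold. Consider a probe of the first quiet round, and let $z=(w_i\ell_{i\nu}(\theta^*))_i$.

Quietness gives $\|P(x-u)\|_\infty\le\delta$. By Lemma 3(c),

$$|z\cdot(x-u)|\le|z\cdot P(x-u)|+|(z-Pz)\cdot(x-u)|\le\delta\|z\|_1+\sqrt{ID_1}.$$

By (8), Lemma 3(c) and $\sqrt{\kappa L}\le\delta/2$,

$$|z\cdot(x-p^*)|\le\delta\|z\|_1+\sqrt{LD_1}.$$

Since $L\le I$ and $2\sqrt{ID_1}\le\delta^2I/2\le\delta W$, these bounds give

$$z\cdot(p^*-u)\le2\delta\|z\|_1+\delta W.$$

Now multiply (5) at $\theta^*$ by $w_i$ and sum over $i$. Comparing with the last inequality, we obtain

$$\nu\delta\sum_iw_i\ell_{i\nu}(\theta^*)+\sum_iw_i|p_i^*-u_i-\nu\delta|\le11\delta W. \tag{9}$$

For $\nu=\pm22$, (9) implies $h(\theta^*)\le1/2$. The round therefore cannot be in case (ii) of Lemma 4. So it has produced a point $\hat\theta$, and its probe is $(0,J)$. For this probe, (9) gives $\sum_iw_i|p_i^*-u_i|\le11\delta I$.

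Set aside the items outside $J$, those in $S_+(\hat\theta)\cup S_-(\hat\theta)$, and those of $J$ with $w_i<1$. There are at most $4\delta I$ of them. For the others, Lemma 2 gives $|p_i(\hat\theta)-u_i|\le26\delta$. Hence

$$d(\hat\theta,\theta^*)\le(4+26+11)\delta=41\delta.$$

The probes depend on $u$ only through the integers $j_i$, so all numbers in the computation have polynomial bit length. The draws in Step 2 can be implemented in polynomial time with total variation error $\alpha/2$ in all. For the last assertion take $1/\delta=\lceil41/\varepsilon\rceil$. ∎

The dependence on $D$ is optimal up to the logarithms. Indeed, if $I\le D$, each item may measure a coordinate of its own, and one response does not determine its probability.

*Note:* The theorem covers halfspaces whose labels are reversed independently with a known probability $\eta<1/2$. A strictly separable rational sample has a bounded separator with a margin $\mu>0$ of polynomial bit length. Take the link that rises linearly from $\eta$ to $1-\eta$ on $[-\mu,\mu]$ and is constant elsewhere. Each point misclassified by $\hat\theta$ contributes at least $1/2-\eta$ to the sum in (1). Thus, for fixed accuracy and noise rate, a halfspace is found in polynomial time from $O(D\log^2D)$ examples, with no margin or distributional assumption.

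### 3.4. Non-monotonic Items

#### 3.4.1. Hardness of Estimation

We use the following consequence of the PCP theorem ([2; 21]). Given $m$ triples of Boolean variables, say that an assignment *satisfies* a triple if exactly one of its three variables equals one. There is $\gamma>0$ for which it is NP-hard to distinguish satisfiable instances from those in which every assignment fails on at least $\gamma m$ triples.

Encoding Boolean variables by a gap in a non-convex set is the device used in [5] for exact semialgebraic constraints. Here the reduction must also generate responses that follow the model, without knowing the ability.

**Theorem 2** *Let $f$ be a non-monotonic shape. There are $\varepsilon>0$ and $R$ such that, unless NP = RP, no polynomial time estimator and polynomial $I_0$ meet the requirement of Definition 2. This holds even for $R$-bounded tests in which every item depends on at most three abilities.*

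*Proof:* By the intermediate value theorem, some level set of $f$ is not convex. Since it is closed, there are $y_0\ne y_1$ with $f(y_0)=f(y_1)$ and $f\ne f(y_0)$ on the open segment between them.

Put $g(t)=f(y_0+t(y_1-y_0))$. For $\theta\in[0,1]^3$ with coordinate sum $s$, consider the five items

$$g(\theta_1),\quad g(\theta_2),\quad g(\theta_3),\quad g\Big(\frac{s-1}3\Big),\quad g\Big(\frac{1-s}3\Big). \tag{10}$$

Let $\Phi(\theta)$ be the sum of their distances from $g(0)$. If $\Phi(\theta)=0$, the first three items force $\theta\in\{0,1\}^3$. The fourth excludes $s=2,3$, and the fifth excludes $s=0$. So $\Phi$ vanishes exactly at the three unit vectors.

By compactness, there are $\eta>0$ and a bounded open rational box $U$ containing $(y_0,y_1)$ with the following property. If $(y_0,y_1)$ is replaced by any pair in $U$, then $\Phi(\theta)\ge\eta$ whenever $\theta$ is at distance at least $1/4$ from the unit vectors in the maximum norm. Put $\varepsilon=\gamma\eta/10$, and suppose that an estimator as in the statement exists.

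Take an instance with $m$ triples on $D\le3m$ variables. Let $I$ be the least multiple of $5m$ that is at least $I_0(D)$ and $m/\varepsilon$. Since $f$ is Lipschitz, a search over a grid of mesh proportional to $1/I$ finds a rational pair $(y_0',y_1')\in U$ with

$$|f(y_0')-f(y_1')|\le\frac1{100I}.$$

The search takes polynomial time because $k$ is fixed. Using this pair, form the items (10) for every triple and repeat them equally often to reach length $I$. The test is $R$-bounded for an $R$ depending only on $U$.

Give the estimator independent responses with a common dyadic mean within $1/(100I)$ of $f(y_0')$. Round its output to a Boolean vector, and accept if fewer than $\gamma m$ triples fail. An instance of the second kind is never accepted.

Suppose that a Boolean vector $\theta^*$ satisfies all triples. Each $p_i(\theta^*)$ is then $f(y_0')$ or $f(y_1')$. Our responses are therefore within total variation distance $1/50$ of those of a student with ability $\theta^*$. So $d(\hat\theta,\theta^*)\le\varepsilon$ with probability greater than $1/2$. In that event, the average over the triples of $\Phi$ at $\hat\theta$ is at most

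$$5\Big(\varepsilon+\frac1{100I}\Big)<\gamma\eta.$$

Fewer than $\gamma m$ triples have $\Phi\ge\eta$, and rounding satisfies all the others. We accept, and so NP = RP. ∎

The main theorem follows.

**Theorem 3** *Assume NP ≠ RP. A shape is tractable if and only if it is monotonic. In that case one may take a test length of $O(D\log^2D)$ for each fixed accuracy.*

*Proof:* By Theorem 2, only non-constant monotonic shapes need attention. Write $f(y)=F(a\cdot y)$ with $\|a\|_\infty=1$. Then $F$ is, up to orientation, the restriction of $f$ to a coordinate axis, so it is Lipschitz and computable in polynomial time.

The vector $a$ may be irrational. Since $F(-\infty)<F(\infty)$, there is a constant $c$ such that evaluating $f(c2^my)$ to fixed precision reveals the sign of $a\cdot y$ whenever $|a\cdot y|\ge2^{-m}$. Bisection therefore gives $m$ bits of $a$ in polynomial time. With polynomially many bits, replacing $a$ by its approximation changes each item by less than $\varepsilon/(100I)$ on $\Theta$.

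The table (3) of the approximating test is found by bisection. Apply Theorem 1 to this test with error $\varepsilon/2$ and $\alpha=1/4$. For $\varepsilon<1$, the response laws of the two tests are within total variation distance $1/100$, and the claim follows. ∎

#### 3.4.2. Interpretation of Main Theorem

The obstruction in Theorem 2 is computational. The hard tests are bounded, so exhaustive search scores them accurately from $O(D)$ items.

Nor is it a failure of identification. Unless NP = RP, finding a satisfying assignment remains hard when there is exactly one ([26], with the parsimonious reduction of [17]). For such an instance, $d(\theta,\theta^*)\le\eta/(10m)$ forces $\Phi<\eta$ on every triple, and hence $\|\theta-\theta^*\|_\infty<1/4$. A test of polynomial length thus determines every coordinate to within $1/4$, yet no polynomial time estimator can do so on all these tests.

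### 3.5. Maximum Likelihood

The suggestion in [1] concerned the likelihood itself. For arbitrary response patterns the boundary lies elsewhere. Hardness for a particular loss, the squared error of a logistic unit, was shown in [25].

**Theorem 4** *If $\log f$ and $\log(1-f)$ are concave, then $f$ is monotonic and every log-likelihood is concave. For every other shape there is $\varepsilon>0$ such that approximating the maximum of the log-likelihood over $\Theta$ within $\varepsilon I$ is NP-hard.*

*Proof:* In the first case $f$ is both quasiconcave and quasiconvex, hence monotonic, and concavity of the log-likelihood is immediate.

Otherwise let $\psi$ be one of the two logarithms that is not concave. By continuity, there are $y,v$ such that the even function

$$\varphi(t)=\psi(y+tv)+\psi(y-tv)$$

has $\varphi(1)>\varphi(0)$. Shortening $v$, we may assume that $\varphi(t)<\varphi(1)$ for $|t|<1$. Put $\Delta=\varphi(1)-\varphi(0)$ and $\eta=\Delta/400$. The function

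$$\Psi(\theta_1,\theta_2)=\varphi(\theta_1-\theta_2)+K\varphi(2\theta_1-1)+K\varphi(2\theta_2-1)$$

is a log-likelihood of $4K+2$ items. For a large fixed integer $K$, rounding a point of $[0,1]^2$ to a nearest corner lowers $\Psi$ by at most $\eta$. Near the corners this follows from continuity of the first term, since the other two cannot decrease. Elsewhere the gain in those two terms dominates.

At a corner, $\Psi$ equals a constant $c$, plus $\Delta$ if the two coordinates differ. Sum $\Psi$ over the $m$ edges of a graph, after replacing $y,v$ by rational vectors that change $\Psi$ by at most $\eta$. The maximum of the sum is within $2\eta m$ of $cm+\Delta N$, where $N$ is the size of a largest cut. With $\varepsilon=\eta/(4K+2)$ we would obtain $N$ within $m/100$. Since $N\ge m/2$, this is NP-hard: approximating $N$ within any fixed ratio above $16/17$ is NP-hard ([15]). ∎

For $0<c<1$, the logarithm of $c+(1-c)\sigma(t)$ is bounded and non-constant, so it is not concave. In the Scalar Product model with guessing, therefore, maximizing the likelihood is NP-hard in the worst case, while estimating the ability is tractable.

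### 3.6. Dimension-wise Independence

The items (10) mix coordinates, whereas the dimension-wise independent model of [27] is tied to one coordinate system. That model is hard in its own coordinates too.

**Theorem 5** *The conclusion of Theorem 2 holds for tests made only of the items $\prod_{j\in S}\sigma(\theta_j-b)$, with $|S|\le3$ and $b\in\{0,1\}$.*

*Proof:* Represent a Boolean variable by two abilities, with intended values $(\theta_j,\theta_j')=(1,0)$ or $(0,1)$. Use the items $\sigma(\theta_j-b)\sigma(\theta_j'-b)$ for $b=0,1$. Their reciprocals are

$$1+e^b(e^{-\theta_j}+e^{-\theta_j'})+e^{2b}e^{-\theta_j}e^{-\theta_j'}.$$

These two values are symmetric in $\theta_j,\theta_j'$ and determine the unordered pair $\{\theta_j,\theta_j'\}$.

For a triple, use these six items together with $\sigma(\theta_1)\sigma(\theta_2)\sigma(\theta_3)$. On Boolean points the last item determines the number of ones. So the seven items take one known vector of values at the three satisfying configurations, and take it nowhere else. Let $\Phi$ be the sum of the distances from these values. Repeat the proof of Theorem 2 with $\varepsilon=\gamma\eta/14$, drawing each response according to its known value. ∎

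### 3.7. Polytomous Items

The extension of monotonicity to polytomous items was postponed in [1]. Tractability selects a definition. Let the shape $f$ now take values in the probability vectors on finitely many categories, and use the $\ell_1$ norm in (1).

**Definition 3** *A polytomous shape is* monotonic *if each of its level sets is convex.*

In other words, along a line the item never returns to a response distribution that it has left. For two categories this is Definition 1.

**Theorem 6** *Assume NP ≠ RP. A polytomous shape is tractable on $R$-bounded tests for every $R$ if and only if it is monotonic.*

*Proof:* The proof of Theorem 2 starts from a non-convex level set and applies with categorical responses in place of binary ones.

Conversely, let $f$ be monotonic, fix $R$ and $\varepsilon$, and put $X=[-R,R]^k$. Implied constants below depend only on $f$ and $R$. There is $\eta\in(0,\varepsilon]$ with this property: if $f$ is within $3\eta$ of a vector $c$ on a set $Y\subset X$, then it is within $\varepsilon$ of $c$ on the convex hull of $Y$. Otherwise Carathéodory's theorem and compactness would give $k+1$ points of one level set with a convex combination outside it.

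Approximate $f$ on $X$ within $\varepsilon\eta$ by a rational polynomial map of some degree $m$. Expand the approximated items in monomials of $\theta$. For each category, their vector of values lies in a known subspace of $\mathbb R^I$ of dimension at most $(D+1)^m$. Projecting the response indicators on these subspaces gives estimates $c_i$ of $p_i^*$ with expected average error

$$O\Big(\varepsilon\eta+\sqrt{(D+1)^m/I}\Big).$$

Take $I\ge(D+1)^m/(\varepsilon\eta)^2$. With probability at least $2/3$, all but $O(\varepsilon I)$ items have $\|c_i-p_i^*\|_1\le\eta$. Call these items good.

Fix a finite rational grid in $X$ such that every point of $X$ is within $\eta$ of a grid point at which $f$ differs by at most $\eta$. Let $Y_i$ be a set of grid points containing those where $f$ is within $2\eta$ of $c_i$, and none where the distance exceeds $3\eta$. Let $C_i$ be its convex hull, or $X$ if $Y_i$ is empty. By linear programming, find $\hat\theta\in\Theta$ minimizing

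$$\sum_i\operatorname{dist}_\infty(A_i\theta+b_i,C_i).$$

At $\theta^*$, good items contribute at most $\eta$ each and the others at most $2R$ each. So the minimum is $O(\varepsilon I)$. For a good item, $f$ is within $2\varepsilon$ of $p_i^*$ on $C_i$. Since $f$ is Lipschitz, $d(\hat\theta,\theta^*)=O(\varepsilon)$. ∎

## 4. Conclusion

Monotonicity along lines was proposed in [1] as a modeling requirement. Assuming NP ≠ RP, it is also the exact condition under which abilities can be estimated in polynomial time. For dichotomous items there is no intermediate case: either a nearly linear number of items suffices for an efficient estimator, or no polynomial number does.

The results have limits. They concern calibrated items and growing dimension. The hardness theorems concern the worst test of a given shape, so particular non-monotonic tests may well be easy to score. The estimator of Theorem 1 is designed for its guarantee rather than for operational use, and we do not claim that its factor $\varepsilon^{-5}$ is optimal. Whether $\varepsilon^{-2}$ can be reached in polynomial time for all monotonic tests remains open.
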